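# Policy Gradient for Robust Reinforcement Learning with Subpolynomial Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zou proved that a smoothed robust policy gradient method finds an $\epsilon$-global optimum in $\mathcal O(\epsilon^{-3})$ iterations under $R$-contamination. Later methods converge linearly, but their bounds for general rectangular uncertainty sets grow at least linearly with the horizon $H=1/(1-\gamma)$. This paper lowers that dependence to an arbitrarily small power of $H$, at a price polynomial in the number of states. We keep the projected robust policy gradient step and drive it with a critic that uses recursive momentum. For every $(s,a)$- or $s$-rectangular uncertainty set and every $\nu\in(0,1]$, the last policy is $\epsilon$-optimal at all states after

$$\mathcal O\Big(\min\big\{H,\ \nu^{-1}|\mathcal S|^{7\ln(17/\nu)}H^{\nu}\big\}\,\log\frac H\epsilon\Big)$$

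iterations. An iteration consists of one actor step and one robust Bellman backup. The method is deterministic and does not depend on $\nu$. In particular, its complexity is at most a polynomial in $\log H$ of degree $\mathcal O(\log|\mathcal S|)$, times $\log(1/\epsilon)$. For uncertainty sets with $r$ factors, $r$ replaces $|\mathcal S|$.

## 1 Introduction

A policy trained in a simulator is usually deployed in an environment with somewhat different transitions. Robust Markov decision processes (MDPs) guard against this mismatch by scoring each policy with its worst cost over an uncertainty set of transition kernels (Iyengar, 2005; Nilim & El Ghaoui, 2005).

Wang & Zou (2022) gave the first policy gradient method for this problem with a global guarantee. Their main result, Theorem 5.5, concerns $R$-contamination sets and direct parameterization. It shows that one of the first $\mathcal O(\epsilon^{-3})$ iterates of a smoothed method is $\epsilon$-optimal. The hidden factor is polynomial in $|\mathcal S|$, $|\mathcal A|$, the horizon $H$, and $1/\mu_{\min}$, where $\mu$ is the initial distribution.

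The dependence on $\epsilon$ has since been reduced to $\log(1/\epsilon)$ (Li et al., 2022). The remaining obstacle is the horizon. For general rectangular sets, the known policy gradient bounds are no better than the $\mathcal O(H\log(H/\epsilon))$ bound of robust value iteration.

| Method | Uncertainty set | Iterations |
|---|---|---|
| Smoothed gradient (Wang & Zou, 2022) | $R$-contamination | $\mathrm{poly}(\lvert\mathcal S\rvert,\lvert\mathcal A\rvert,H,\mu_{\min}^{-1})\,\epsilon^{-3}$ |
| Projected sub-gradient (Kitamura et al., 2026) | $(s,a)$-rectangular, among others | $\mathrm{poly}(\lvert\mathcal S\rvert,\lvert\mathcal A\rvert,H,\mu_{\min}^{-1})\,\epsilon^{-4}$ |
| Mirror descent (Li et al., 2022) | $(s,a)$-rectangular | $\log(1/\epsilon)$ times a factor of order at least $H$ |
| Value or policy iteration | $(s,a)$- or $s$-rectangular | $H\log(H/\epsilon)$ |
| **Theorem 5.3**, any fixed $\nu>0$ | $(s,a)$- or $s$-rectangular | $\min\{H,\mathrm{poly}(\lvert\mathcal S\rvert)H^\nu\}\log(H/\epsilon)$ |

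The difficulties and our results are as follows.

- The robust objective is not differentiable, which is why Wang and Zou smooth it. As a baseline, we show that their unsmoothed method already has last-iterate complexity $\mathcal O(\epsilon^{-1})$ for every constant step size and every $(s,a)$-rectangular set. With a large step size the bound is $\mathcal O(H\log(H/\epsilon))$ (Theorem 4.1). This is a short adaptation of non-robust arguments.

- The sign of a temporal-difference (TD) error is guaranteed to be correct only where the critic's error is within a fraction $1/H$ of its extreme value. This forces small steps. We design a recursive momentum rule that combines small steps into a long one whose progress is guaranteed (Theorem 5.1).

- Our main result is the complexity in the abstract (Theorem 5.3). To our knowledge, it is the first bound for general rectangular robust MDPs that is polynomial in $|\mathcal S|$ and sublinear in $H$ when the computation between backups is also counted. It does not depend on $\mu_{\min}$ or $|\mathcal A|$.

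- Under $R$-contamination, $1/(1-\gamma+\gamma R)$ replaces $H$ outside the logarithm. With a linear critic, the number of factors replaces $|\mathcal S|$ (Section 6).

The result has two limits. First, the exponent of $|\mathcal S|$ is large, so the bound improves on $H$ only for long horizons. Second, the accelerated method forms its gradient from a running critic. Equivalently, it follows the exact robust gradient of a cost shifted by a state-dependent term (Lemma 3.2). For the exact gradient of the unshifted cost we prove only Theorem 4.1.

### 1.1 Related Works

**Global optimality of non-robust policy gradient.** Agarwal et al. (2021) established global rates under direct parameterization. Bhandari & Russo (2021) obtained linear rates by comparing large steps with policy iteration, and Liu et al. (2023) treated every constant step size. Theorem 4.1 follows these last two works. Johnson et al. (2023) showed that the rate $\gamma^t$ is the best dimension-free rate for policy mirror descent.

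**Value-based methods for robust MDPs.** Robust value and policy iteration converge at rate $\gamma^t$ (Iyengar, 2005; Wiesemann et al., 2013). Recent strongly polynomial bounds hold for a fixed discount factor (Asadi et al., 2026; Zhong & Ye, 2026). When the discount factor is part of the input, policy iteration can take exponentially many steps (Hollanders et al., 2012). Ordinary MDPs can be solved by linear programming with logarithmic dependence on $H$ (van den Brand et al., 2021). By the reduction in Section 6, so can tabular $R$-contamination. General rectangular sets include turn-based stochastic games, for which we know no such method.

**Policy search for robust MDPs.** Li et al. (2022) extended the robust gradient formula to $(s,a)$-rectangular sets and proved linear convergence of mirror descent with increasing step sizes. Kitamura et al. (2026) showed that gradient domination can fail for general sets, and proved an $\mathcal O(\epsilon^{-4})$ bound under conditions that restore it.

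**Fixed points and games.** Chen et al. (2024) approximate the fixed point of a sup-norm contraction with polynomially many queries, but do not choose the queries efficiently. For monotone contractions, Batziou et al. (2025) give an efficient-step algorithm whose bound has an exponent linear in the dimension. Quasi-polynomial algorithms for parity games are due to Calude et al. (2017) and, through a recursion with one precision parameter per player, to Parys (2019).

The closest work is a group of preprints by OpenAI (2026), which we cite from memory. They solve explicitly given mean-payoff and turn-based stochastic games of input length $L$ in time $2^{\mathcal O(\log^2L)}$. We take two ideas from them. One is to carry two weight vectors and require correctness only for sets of small weight. The other is to let a call at a smaller scale guide a reweighting that increases the product of the weights. We use none of their results.

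Our addition is a recursion that makes four calls, whatever the number of states. A bound of the form $2^{\mathcal O(\log^2L)}$ is superpolynomial in $|\mathcal S|$ at every horizon, whereas constant branching gives $\mathrm{poly}(|\mathcal S|)H^\nu$. Our theorem also covers non-polyhedral and $s$-rectangular sets, and $\epsilon$ enters through a single logarithm.

## 2 Preliminaries

**Markov Decision Process.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, and $n=|\mathcal S|$. Costs $c(s,a)$ lie in $[0,1]$, the discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. Policies are stationary and directly parameterized, so $\pi\in\Delta(\mathcal A)^{\mathcal S}$.

Inequalities and the sign function act entrywise, and a scalar added to a vector is added to every entry. We write $\|\cdot\|$ for the sup norm. For a weight vector $m$ and a set $X$, we write $m(X)=\sum_{s\in X}m(s)$. Throughout, $\epsilon\in(0,1/2]$.

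**Robust MDP.** An $s$-rectangular uncertainty set assigns a nonempty compact set $\mathcal P_s\subseteq\Delta(\mathcal S)^{\mathcal A}$ to each state. For $y\in\Delta(\mathcal A)$ and $V\in\mathbb R^n$, let

$$f_s(y,V)=\max_{p\in\mathcal P_s}\sum_a y(a)\big(c(s,a)+\gamma p_a^\top V\big).$$

This function is convex and continuous in $y$. The robust Bellman operators are

$$\mathbf T_\pi V(s)=f_s(\pi(\cdot|s),V),\qquad \mathbf TV(s)=\min_y f_s(y,V).$$

Each operator $F\in\{\mathbf T_\pi,\mathbf T\}$ satisfies

$$V\le W\ \Rightarrow\ FV\le FW,\qquad F(V+t)=FV+\gamma t\quad(t\in\mathbb R).\tag{1}$$

Hence each is a $\gamma$-contraction, with fixed point in $[0,H]^n$. The fixed point $V^\pi$ of $\mathbf T_\pi$ is the worst-case discounted cost of $\pi$. The fixed point $V^*$ of $\mathbf T$ equals $\min_\pi V^\pi$, because $\mathbf T\le\mathbf T_\pi$ with equality at $V^*$ for a greedy policy.

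We call $\pi$ *$\epsilon$-optimal* if $\|V^\pi-V^*\|\le\epsilon$. Such a policy is an $\epsilon$-global optimum of $J_\rho(\pi)=\rho^\top V^\pi$ for every initial distribution $\rho$. Iterating (1) gives, for $t\ge0$,

$$\mathbf T_\pi V\le V+t\quad\Longrightarrow\quad V^\pi\le \mathbf T_\pi V+\gamma Ht\le V+Ht.\tag{2}$$

The uncertainty set is $(s,a)$-rectangular if $\mathcal P_s=\prod_a\mathcal P_s^a$. In that case, with $\sigma_{\mathcal W}(V)=\max_{p\in\mathcal W}p^\top V$, we define

$$Q_V(s,a)=c(s,a)+\gamma\sigma_{\mathcal P_s^a}(V),\qquad Q^\pi=Q_{V^\pi}.$$

Then $f_s(y,V)=\langle y,Q_V(s,\cdot)\rangle$.

**$R$-Contamination Uncertainty Set.** Given a nominal kernel $p$ and $R\in[0,1]$, this is the $(s,a)$-rectangular set $\mathcal P_s^a=(1-R)p_s^a+R\,\Delta(\mathcal S)$. Total variation, Kullback–Leibler and Wasserstein balls around $p_s^a$ are further examples covered by our results.

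## 3 Robust Policy Gradient

Consider an $(s,a)$-rectangular set and an initial distribution $\mu$ with $\mu_{\min}=\min_s\mu(s)>0$. The robust policy gradient is

$$\psi_\mu(\pi)(s,a)=l^\pi(s)\,Q^\pi(s,a),\qquad l^\pi(s)=\sum_{t\ge0}\gamma^t\,\mathbb P(S_t=s).$$

Here $S_0\sim\mu$, and the chain follows $\pi$ and a worst-case kernel. This vector is a Fréchet sub-gradient of $J_\mu$ (Wang & Zou, 2022, Theorem 3.3; Li et al., 2022). Our proofs use only its form and the inequality $l^\pi\ge\mu$.

> **Algorithm 1: Robust Policy Gradient** (Wang & Zou, 2022)
>
> **Input:** $T$, $\alpha$. **Initialization:** any $\pi_0$.
>
> For $t=0,\dots,T-1$, set $\pi_{t+1}\leftarrow\mathrm{Proj}\big(\pi_t-\alpha\psi_\mu(\pi_t)\big)$.
>
> **Output:** $\pi_T$.

We now write this step for an arbitrary critic $V\in\mathbb R^n$ and any rectangular set. Given step sizes $\alpha(s)>0$, define $\pi^+=\mathrm{Actor}(\pi,V)$ by

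$$\pi^+(\cdot|s)=\arg\min_{y\in\Delta(\mathcal A)}\Big\{f_s(y,V)+\frac{\|y-\pi(\cdot|s)\|_2^2}{2\alpha(s)}\Big\}.\tag{3}$$

For $(s,a)$-rectangular sets, (3) is the projection of $\pi(\cdot|s)-\alpha(s)Q_V(s,\cdot)$ onto the simplex. Algorithm 1 is the case $V=V^\pi$ and $\alpha(s)=\alpha l^\pi(s)$. For $s$-rectangular sets, (3) is the proximal form of the step. Like the Bellman update, it solves one convex problem per state.

**Lemma 3.1 (Actor Step).** *If $\alpha(s)\ge\underline\alpha$ for all $s$, then for every $\lambda\in[0,1]$,*

$$\mathbf TV\le\mathbf T_{\pi^+}V\le(1-\lambda)\mathbf T_\pi V+\lambda\mathbf TV+\lambda^2/\underline\alpha .$$

Choosing a critic amounts to shifting the cost.

**Lemma 3.2.** *Let the set be $(s,a)$-rectangular, and let $c'(s,a)=c(s,a)+V(s)-\mathbf T_\pi V(s)$. One step of Algorithm 1 from $\pi$ for the cost $c'$ equals $\mathrm{Actor}(\pi,V)$ for some step sizes $\alpha(s)\ge\alpha\mu_{\min}$.*

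All results below need only a lower bound on $\alpha(s)$. They therefore hold with the visitation weights, and also with equal step sizes, in which case no visitation distribution is computed.

## 4 Global Optimality: Direct Parameterization

We first record what the exact critic achieves without smoothing.

**Theorem 4.1.** *For every $(s,a)$-rectangular set and every $\alpha>0$, the output of Algorithm 1 is $\epsilon$-optimal whenever*

$$T\ge 3H\Big\lceil\log_2\frac H\epsilon\Big\rceil+\frac{12H^2}{\alpha\mu_{\min}\epsilon}.$$

A large step size removes the second term. The first term is the classical policy iteration bound, which the next section improves.

## 5 Accelerated Robust Policy Gradient

The critic is updated by a recursive procedure. A call receives the current critic $V$, a radius $D$, and two positive weight vectors $m_+$ and $m_-$. The product $m_+(s)m_-(s)$ is always the same at all states. The policy $\pi$ and a tolerance $\tau>0$ are global variables.

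> **Algorithm 2:** $\mathrm{Critic}(V,D,m_+,m_-)$
>
> 1. *(Iteration.)* If $D\le\tau$: set $\pi\leftarrow\mathrm{Actor}(\pi,V)$ with step sizes $\alpha(s)\ge1/\tau$, compute the TD error $\delta=\mathbf T_\pi V-V$, and return $V+D\,\mathrm{sgn}(\delta)$.
> 2. *(Momentum step.)* If $m_+m_->1$: return $V+D\,\mathrm{sgn}(m_--m_+)$.
> 3. Set $\eta=D/6$ and compute, in order,
> $$V_1=\mathrm{Critic}(V,\eta,\tfrac43m_+,m_-),$$
> $$V_2=\mathrm{Critic}(V_1,\eta,m_+,\tfrac43m_-),$$
> $$V_3=\mathrm{Critic}(V_2,5\eta,m_+,m_-).$$
> 4. At states where $V_3>V_1$, set $(m_+',m_-')=(\tfrac23m_+,2m_-)$. At the other states, set $(m_+',m_-')=(2m_+,\tfrac23m_-)$.
> 5. Compute $V_4=\mathrm{Critic}(V_3,\eta,m_+',m_-')$.
> 6. Return $V_4$ clipped entrywise to $[V-D,V+D]$.

Every call moves its input by at most its radius. The recursion terminates because each subcall has radius at most $5D/6$. The first, second and fourth subcalls multiply the product of the weights by $4/3$. A momentum step does not access the MDP: it moves in a direction that the weights have recorded from earlier displacements.

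To state the full method, let

$$\ell=\lfloor\log_{4/3}n^2\rfloor+1,\qquad w=\lceil\log_{6/5}H\rceil,\qquad N(n,H)=\sum_{i=0}^{\ell}3^i\binom wi .$$

> **Algorithm 3: Accelerated Robust Policy Gradient**
>
> **Input:** $K$. **Initialization:** any $\pi$, and $V=0$. Set $M=\lceil H\rceil$ if $\lceil H\rceil\le N(n,H)$, and $M=1$ otherwise.
>
> For epochs $k=0,\dots,K$:
>
> - Set $g_k=(4/5)^kH$, $D_k=g_k/5$ and $\tau=D_k/H$.
> - Repeat $M$ times: $V\leftarrow\mathrm{Critic}\big(V,\,D_k/M,\,\tfrac1n\mathbf 1,\,\tfrac1n\mathbf 1\big)$.
>
> **Output:** the current policy $\pi$.

The choice $M=\lceil H\rceil$ switches the recursion off when the horizon is too short for it to help.

### 5.1 Global Optimality

We track underestimation and overestimation separately. On *side $+$*, the error of a critic $W$ is $e(W)=V^*-W$ and the relevant weight is $m=m_+$. On *side $-$*, they are $e(W)=W-V^*$ and $m=m_-$.

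A number $g$ is an *admissible level* for the call $\mathrm{Critic}(V,D,m_+,m_-)$, on a given side, if

$$\text{(A1)}\ \ e(V)\le g,\qquad \text{(A2)}\ \ m\big(\{e(V)>g-4D\}\big)\le1,\qquad \text{(A3)}\ \ g\ge3H\tau+2D.$$

Condition (A2) says that the states whose error is close to $g$ have small total weight.

**Theorem 5.1 (Progress of the Critic).** *If $g$ is admissible for a call of radius $D$ on one side, then the output $V'$ satisfies $e(V')\le g-D$ on that side.*

*More generally, this holds if $V^*$ is the fixed point of any map $F$ satisfying (1), and line 1 uses any $\delta$ with $\|\delta-(FV-V)\|\le\tau$.*

The proof shows that two of the three short subcalls always succeed. If the states with nearly maximal error have weight at most $3/4$, the first two succeed. Otherwise one of the first two succeeds, and the long subcall moves all those states in the correct direction. Line 4 then lowers their weight, which makes the fourth subcall succeed.

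At the top level all states together have weight one, so (A2) holds automatically. This gives global optimality.

**Theorem 5.2.** *For every $(s,a)$- or $s$-rectangular set, the critic at the start of epoch $k$ satisfies $\|V-V^*\|\le g_k$. Each epoch contains an iteration, and every policy produced in epoch $k$ satisfies*

$$\|V^\pi-V^*\|\le3H^2(4/5)^k.$$

### 5.2 Convergence Rate

Along any branch of the recursion, the product of the weights can increase at most $\ell=\mathcal O(\log 2n)$ times. Only one subcall leaves it unchanged. These two facts give the main result.

**Theorem 5.3 (Main Result).** *Consider any $(s,a)$- or $s$-rectangular set, and let $K=\lceil\log_{5/4}(3H^2/\epsilon)\rceil$. Algorithm 3 outputs an $\epsilon$-optimal policy. Its iterations and momentum steps together number at most*

$$T=(K+1)\min\{\lceil H\rceil,\,N(n,H)\}.$$

*For every $\nu\in(0,1]$,*

$$N(n,H)\le\frac{21}{\nu}\,n^{7\ln(17/\nu)}H^\nu,\qquad\text{and also}\qquad N(n,H)\le4\big(17\ln(eH)\big)^{1+7\ln n}.\tag{4}$$

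*Apart from the actor steps and TD errors, the algorithm uses $\mathcal O(nT)$ arithmetic operations and stores $\mathcal O(n\log 2H)$ numbers besides the policy.*

For example, suppose that $\log H$ is polynomial in $n$. The earlier bounds in the table of Section 1 can then be exponential in $n$, while (4) gives $n^{\mathcal O(\log n)}\log(1/\epsilon)$ iterations.

## 6 Structured Uncertainty Sets

**$R$-contamination.** This model acts as a shortened discount factor, as Zhang et al. (2024) observed under a fail-state assumption. Let $\beta=\gamma(1-R)$ and $H_R=1/(1-\beta)$. The contamination adds the term $\gamma R\max V$ to $Q_V$. This term is the same for all actions, so dropping it does not change the actor step.

**Corollary 6.1.** *Run Algorithm 3 on the nominal MDP with discount factor $\beta$ and accuracy $\epsilon H_R/H$. Its output is $\epsilon$-optimal for the $R$-contamination set, after*

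$$\mathcal O\big(\min\{H_R,\,N(n,H_R)\}\log(H/\epsilon)\big)\ \text{ iterations.}$$

**Linear critic.** Following the factor model of Goyal & Grand-Clément (2023), suppose that

$$\mathcal P_s^a=\sum_{i=1}^r\phi_i(s,a)\,\mathcal W_i,$$

where $\phi(s,a)$ is a probability vector and each $\mathcal W_i\subseteq\Delta(\mathcal S)$ is nonempty and compact. Take the critic to be a vector $\omega\in\mathbb R^r$, with $Q_\omega(s,a)=c(s,a)+\gamma\phi(s,a)^\top\omega$. In line 1 of Algorithm 2, take the projected step along $-Q_\omega$ and use the TD error

$$\delta(i)=\sigma_{\mathcal W_i}\Big(\sum_a\pi(a|\cdot)\,Q_\omega(\cdot,a)\Big)-\omega(i).$$

**Corollary 6.2.** *With this critic and with $r$ in place of $n$, Algorithm 3 outputs an $\epsilon$-optimal policy after*

$$\mathcal O\big(\min\{H,\,N(r,H)\}\log(H/\epsilon)\big)\ \text{ iterations.}$$

For fixed $r$, this count is polylogarithmic in $H$ and independent of $|\mathcal S|$ and $|\mathcal A|$.

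## 7 Discussions

A suitable critic lets the robust policy gradient step reach a global optimum with subpolynomial dependence on the horizon, for every rectangular uncertainty set. The contribution is theoretical: we have not optimized the constants in (4) or run experiments.

Two questions remain. The first is whether such a bound is possible using only exact gradients of the unshifted cost. The second is whether the total computation can be made polynomial in both $|\mathcal S|$ and $\log H$. In the bit model this would solve discounted-sum games in polynomial time, an obstacle also discussed by Zhong & Ye (2026).

## References

- Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
- Asadi, A., Chatterjee, K., Montaseri, A., and Shafiee, A. On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459, 2026.
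- Batziou, E., Fearnley, J., Gordon, S., Mehta, R., and Savani, R. Monotone contractions. *STOC*, 2025.
- Bhandari, J. and Russo, D. On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*, 2021.
- Calude, C. S., Jain, S., Khoussainov, B., Li, W., and Stephan, F. Deciding parity games in quasipolynomial time. *STOC*, 2017.
- Chen, X., Li, Y., and Yannakakis, M. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.
- Goyal, V. and Grand-Clément, J. Robust Markov decision processes: Beyond rectangularity. *Mathematics of Operations Research*, 2023.
- Hollanders, R., Delvenne, J.-C., and Jungers, R. M. The complexity of policy iteration is exponential for discounted Markov decision processes. *CDC*, 2012.
- Iyengar, G. N. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- Johnson, E., Pike-Burke, C., and Rebeschini, P. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023.
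- Kitamura, T., Ghosh, A., Ayoub, A., Chu, T. D., and Szepesvári, C. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.
- Li, Y., Lan, G., and Zhao, T. First-order policy optimization for robust Markov decision process. arXiv:2209.10579, 2022.
- Liu, J., Li, W., Lin, D., Wei, K., and Zhang, Z. On the convergence of projected policy gradient for any constant step sizes. arXiv:2311.01104, 2023.
- Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.
- OpenAI. Preprints on quasi-polynomial algorithms for mean-payoff games and turn-based stochastic games. github.com/openai/math, 2026. Cited from memory.
- Parys, P. Parity games: Zielonka's algorithm in quasi-polynomial time. *MFCS*, 2019.
- van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z., and Wang, D. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.
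- Wang, Y. and Zou, S. Policy gradient method for robust reinforcement learning. *ICML*, 2022. arXiv:2205.07344.
- Wiesemann, W., Kuhn, D., and Rustem, B. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.
- Zhang, Z., Panaganti, K., Shi, L., Sui, Y., Wierman, A., and Yue, Y. Distributionally robust constrained reinforcement learning under strong duality. arXiv:2406.15788, 2024.
- Zhong, H. and Ye, Y. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.

# Appendix

## A Robust Policy Gradient

### A.1 Proof of Lemma 3.1: The Actor Step

The first inequality follows from the definition of $\mathbf T$.

For the second, fix $s$, let $\bar y$ minimize $f_s(\cdot,V)$, and put $y=(1-\lambda)\pi(\cdot|s)+\lambda\bar y$. The simplex has squared Euclidean diameter at most $2$, so $\|y-\pi(\cdot|s)\|_2^2\le2\lambda^2$. Comparing the minimizer in (3) with $y$ gives

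$$\mathbf T_{\pi^+}V(s)\le f_s(y,V)+\lambda^2/\alpha(s).$$

By convexity, $f_s(y,V)\le(1-\lambda)\mathbf T_\pi V(s)+\lambda\mathbf TV(s)$. ∎

### A.2 Proof of Lemma 3.2: Shifting the Cost

Let $h=V-\mathbf T_\pi V$. The Bellman operator of $\pi$ for the cost $c'$ is $W\mapsto\mathbf T_\pi W+h$, and $V$ is its fixed point. The robust action-value function of $\pi$ for $c'$ is therefore $Q_V(s,a)+h(s)$.

The corresponding gradient is $l(s)\big(Q_V(s,a)+h(s)\big)$, with visitation weights $l\ge\mu$. Projection onto the simplex is unchanged when a constant is added to all entries. Hence the step is (3) with $\alpha(s)=\alpha l(s)$. ∎

### A.3 Proof of Theorem 4.1: Convergence with the Exact Critic

Let $\underline\alpha=\alpha\mu_{\min}$ and $E_t=\|V^{\pi_t}-V^*\|\le H$. Lemma 3.1 with $\lambda=0$ gives $\mathbf T_{\pi_{t+1}}V^{\pi_t}\le V^{\pi_t}$. By (2),

$$V^{\pi_{t+1}}\le\mathbf T_{\pi_{t+1}}V^{\pi_t}\le V^{\pi_t},$$

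so $E_t$ is nonincreasing. Since $\mathbf TV^{\pi_t}\le V^*+\gamma E_t$, Lemma 3.1 also gives

$$E_{t+1}\le(1-\lambda/H)E_t+\lambda^2/\underline\alpha\qquad\text{for all }\lambda\in[0,1].$$

Suppose that $E_t\le2x$ for some $x>0$, and choose $\lambda=\min\{1,\underline\alpha x/(2H)\}$. Then

$$E_{t+j}\le2x\exp(-\lambda j/H)+\lambda H/\underline\alpha.$$

The right side is at most $x$ for $j=\lceil(H/\lambda)\ln4\rceil$, and this $j$ is at most $3H+6H^2/(\underline\alpha x)$. Summing over $x=2^i\epsilon$ for $i=\lceil\log_2(H/\epsilon)\rceil-1,\dots,0$ proves the theorem. ∎

## B Accelerated Robust Policy Gradient

### B.1 Proof of Theorem 5.1: Progress of the Critic

Lemma 3.1 with $\lambda=1$ shows that the policy produced in line 1 satisfies

$$\mathbf TV\le\mathbf T_\pi V\le\mathbf TV+\tau.\tag{5}$$

It therefore suffices to prove the general statement. Fix a side and use induction on the height of the recursion tree.

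**Calls that return in line 1 or 2.** Let $B=\{e(V)>g-2D\}$. Outside $B$, any move of size at most $D$ leaves the error at most $g-D$. It remains to show that on $B$ the critic moves up on side $+$ and down on side $-$.

Consider line 1 on side $+$. By (A1), $V\ge V^*-g$, so (1) gives $FV\ge V^*-\gamma g$. On $B$, using (A3) and $D\le\tau$,

$$FV-V\ \ge\ e(V)-\gamma g\ >\ (1-\gamma)g-2D\ \ge\ 3\tau-2\tau=\tau .$$

Hence $\delta>0$ on $B$. On side $-$, we have $V\le V^*+g$, which gives $V-FV\ge e(V)-\gamma g>\tau$ on $B$. Hence $\delta<0$ there.

Consider line 2. By (A2), $m(s)\le1$ for every $s\in B$. Since $m_+(s)m_-(s)>1$, the weight of the other side exceeds $1$ at $s$. Thus, on $B$, the vector $m_--m_+$ is positive on side $+$ and negative on side $-$.

**Calls that recurse.** Write $e_0=e(V)$ and $e_i=e(V_i)$ for $i=1,\dots,4$. Recall that $D=6\eta$, and define

$$X=\{e_0>g-24\eta\},\qquad Y=\{e_1>g-5\eta\}.$$

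By (A2), $m(X)\le1$. Every subcall moves its input by at most its radius, so

$$e_1\le g-23\eta,\qquad e_2\le g-22\eta,\qquad e_3\le g-17\eta\qquad\text{outside }X.\tag{6}$$

In particular $Y\subseteq X$.

By (A3), $g\ge3H\tau+12\eta$. Below, subcalls of radius $\eta$ are used at levels at least $g-5\eta$, and the subcall of radius $5\eta$ at levels at least $g-2\eta$. So (A3) holds in every use. Condition (A1) is always the bound obtained just before. We therefore check only (A2).

*Case 1: $m(Y)\le3/4$.* In the first two subcalls the weight of our side is at most $\frac43m$, so $Y$ has weight at most $1$ in both.

- Since $e_1\ge e_0-\eta$, we have $\{e_0>g-4\eta\}\subseteq Y$. So $g$ is admissible for the first subcall, and $e_1\le g-\eta$.
- At level $g-\eta$, the set in (A2) for the second subcall is exactly $Y$. So $e_2\le g-2\eta$.
- At level $g-2\eta$, the set in (A2) for the third subcall is $\{e_2>g-22\eta\}$. It lies in $X$ by (6), so $e_3\le g-7\eta$.
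- The fourth subcall moves its input by at most $\eta$, so $e_4\le g-6\eta$.

*Case 2: $m(Y)>3/4$.* We first show that $e_2\le g$.

- On side $+$, we have $e_1\le g+\eta$, and the second subcall keeps the weight $m$. The level $g+\eta$ is admissible for it, because $\{e_1>g-3\eta\}\subseteq X$. So $e_2\le g$.
- On side $-$, the first subcall keeps the weight $m$. The level $g$ is admissible for it, because $\{e_0>g-4\eta\}\subseteq X$. So $e_1\le g-\eta$, and then $e_2\le g$.

By (6), $\{e_2>g-20\eta\}\subseteq X$. Hence $g$ is admissible for the third subcall, and $e_3\le g-5\eta$.

It follows that $e_3<e_1$ on $Y$. On side $+$ this means $V_3>V_1$ on $Y$, and on side $-$ it means $V_3<V_1$ on $Y$. In both cases the new weight $m'$ of our side equals $\frac23m$ on $Y$ and is at most $2m$ elsewhere. Therefore

$$m'(X)\le2m(X)-\tfrac43m(Y)<1.$$

By (6), $\{e_3>g-9\eta\}\subseteq X$. So $g-5\eta$ is admissible for the fourth subcall, and $e_4\le g-6\eta$.

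In both cases $e_4\le g-D$. After clipping, $e(V')\le\max\{e_4,\,e_0-D\}\le g-D$. ∎

### B.2 Proof of Theorem 5.2: Global Optimality

**The critic.** Initially $\|V-V^*\|\le H=g_0$. Suppose that $\|V-V^*\|\le g_k=5D_k$ at the start of epoch $k$. We claim that after $i\le M$ top-level calls,

$$\|V-V^*\|\le g_k-iD_k/M.$$

Assume this for some $i<M$. The right side is then an admissible level for the next call on both sides. Condition (A1) is the assumption, and (A2) holds because the total weight is one. Condition (A3) holds because $H\tau=D_k$ and

$$g_k-iD_k/M\ \ge\ 4D_k+D_k/M\ \ge\ 3H\tau+2D_k/M.$$

Theorem 5.1 gives the claim for $i+1$. At $i=M$ the error is at most $g_k-D_k=g_{k+1}$.

**Intermediate critics.** Every call nested in $\mathrm{Critic}(V,D,\cdot,\cdot)$ has its input within $2D$ of $V$. Indeed, the four subcalls start within $0,\eta,2\eta,7\eta$ of $V$ and have radii $\eta,\eta,5\eta,\eta$. By induction, all inputs nested in them lie within $2\eta,3\eta,12\eta,9\eta$ of $V$, respectively, and $12\eta=2D$.

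Consequently every critic $W$ used by the actor in epoch $k$ satisfies

$$\|W-V^*\|\le g_k+2D_k=\tfrac75g_k.$$

**The policy.** Let $\pi$ be the policy produced from such a critic $W$. By (1), (5) and $\tau\le g_k/5$,

$$\mathbf T_\pi V^*\ \le\ \mathbf T_\pi W+\tfrac75g_k\ \le\ \mathbf TW+\tau+\tfrac75g_k\ \le\ V^*+\tau+\tfrac{14}5g_k\ \le\ V^*+3g_k.$$

Now (2) gives $0\le V^\pi-V^*\le3Hg_k=3H^2(4/5)^k$.

Finally, start at a top-level call and repeatedly enter the third subcall. The product of the weights stays equal to $n^{-2}\le1$, so this branch ends in line 1. Thus each epoch contains an iteration. ∎

### B.3 Proof of Theorem 5.3: Convergence Rate

By Theorem 5.2, the output is produced in epoch $K$ and is $\epsilon$-optimal.

If $M=\lceil H\rceil$, then $D_k/M\le\tau$, and each epoch consists of exactly $\lceil H\rceil$ iterations. Otherwise each epoch is one top-level call, and we count the leaves of its recursion tree.

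For a given call, let $i$ be the least nonnegative integer with $(4/3)^im_+m_->1$. Let $j$ be the least nonnegative integer with $(5/6)^jD\le\tau$. We claim that the call has at most

$$L(i,j)=\sum_{q=0}^{i}3^q\binom jq$$

leaves. If $i=0$ or $j=0$, the call is itself a leaf and $L(i,j)=1$. Otherwise the third subcall has parameters $(i,j-1)$, and the other three have parameters $(i-1,j')$ with $j'\le j-1$. The function $L$ is nondecreasing in $j$, and Pascal's rule gives

$$L(i,j-1)+3L(i-1,j-1)=L(i,j).$$

The claim follows by induction on $j$. The top-level call has $(i,j)=(\ell,w)$, so it has at most $N(n,H)$ leaves. This proves the bound $T$.

To prove (4), put $z=(6/5)^\nu-1$. Then $\nu\ln(6/5)\le z\le1/5$, so $1\le3/z\le17/\nu$. Since $(6/5)^w\le\frac65H$,

$$N(n,H)\ \le\ \Big(\frac3z\Big)^{\ell}\sum_{q=0}^{w}\binom wq z^q\ =\ \Big(\frac3z\Big)^{\ell}\Big(\frac65\Big)^{\nu w}\ \le\ \frac65\Big(\frac{17}\nu\Big)^{\ell}H^\nu.\tag{7}$$

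We have $\ell\le1+7\ln n$, because $2/\ln(4/3)<7$. Substituting this in (7) gives the first bound in (4). For the second, take $\nu=1/\ln(eH)$ in (7), so that $H^\nu\le e$, and use $6e/5<4$.

Every internal node of the recursion has four children, so there are at most $4T/3$ calls in total. Apart from its subcalls, the actor step and the TD error, each call uses $\mathcal O(n)$ operations and stores $\mathcal O(n)$ numbers. The recursion has depth at most $w+1=\mathcal O(\log2H)$. ∎

## C Structured Uncertainty Sets

### C.1 Proof of Corollary 6.1: $R$-Contamination

Let $U^\pi$ be the value of $\pi$ in the nominal MDP with discount factor $\beta$, and let $U^*$ be the optimal value there. For a scalar $t$, the $R$-contamination operator satisfies

$$\mathbf T_\pi(U^\pi+t)=U^\pi+\gamma t+\gamma R\max U^\pi.$$

Its fixed point is therefore

$$V^\pi=U^\pi+\gamma RH\max U^\pi.$$

The right side is monotone in $U^\pi$, so a policy attaining $U^*$ also attains $V^*$. It follows that

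$$\|V^\pi-V^*\|\le(1+\gamma RH)\,\|U^\pi-U^*\|=\frac H{H_R}\,\|U^\pi-U^*\|.$$

Apply Theorem 5.3 to the nominal MDP, whose uncertainty set is a singleton and whose horizon is $H_R$, with accuracy $\epsilon H_R/H$. The number of epochs is $\mathcal O(\log(H/\epsilon))$ because $H_R\le H$. ∎

### C.2 Proof of Corollary 6.2: The Linear Critic

Define $F:\mathbb R^r\to\mathbb R^r$ and $\omega^*\in[0,H]^r$ by

$$(F\omega)(i)=\sigma_{\mathcal W_i}\big(\min_aQ_\omega(\cdot,a)\big),\qquad \omega^*(i)=\sigma_{\mathcal W_i}(V^*).$$

The map $F$ satisfies (1), since $\phi(s,a)$ and the elements of $\mathcal W_i$ are probability vectors. Support functions add over Minkowski sums, so $Q_{\omega^*}=Q_{V^*}$. Hence $\min_aQ_{\omega^*}(\cdot,a)=V^*$ and $F\omega^*=\omega^*$.

Apply the argument of Section A.1 with $\lambda=1$ to the linear function $y\mapsto\langle y,Q_\omega(s,\cdot)\rangle$. It shows that the new policy satisfies

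$$0\le\sum_a\pi(a|s)Q_\omega(s,a)-\min_aQ_\omega(s,a)\le\tau.\tag{8}$$

Thus $\|\delta-(F\omega-\omega)\|\le\tau$, and Theorem 5.1 applies in dimension $r$. The first two parts of Section B.2 then give $\|\omega-\omega^*\|\le\frac75g_k$ for every critic used in epoch $k$.

Since $\|Q_\omega-Q_{V^*}\|\le\|\omega-\omega^*\|$, inequality (8) yields

$$\mathbf T_\pi V^*\le V^*+\tau+\tfrac{14}5g_k\le V^*+3g_k.$$

By (2), $\|V^\pi-V^*\|\le3Hg_k$. Each epoch contains an iteration as before, and the count in Section B.3 holds with $r$ in place of $n$. ∎
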